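# Pontryagin's Principle for Probabilistic Control Problems without Convexity or Transversality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a maximum principle for open-loop control problems in which the probability of meeting a compact family of state constraints is rewarded or bounded from below. The dynamics are semilinear, the data are $C^1$ in the state and the random parameter and obey growth bounds, and the control set is any Polish space. No convexity or transversality is assumed, and the probability function may be discontinuous. We require a tail condition, which is automatic when the set of successful parameters is compact.

The multiplier is a measure on the contact set. For a continuous density on $\mathbb R^n$, it is the usual surface measure plus a defect carried by critical points. For Gaussian laws on separable Banach spaces, it satisfies an integration by parts formula. Suppose that the probability of a single $C^2$ inequality enters the cost and that the density is continuous and positive. Then, for almost every threshold, the principle is normal and the defect is confined to critical points where the Hessian is negative semidefinite of rank at most two. Each of the ranks $0$, $1$, $2$ occurs.

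**Keywords** Pontryagin maximum principle · Chance constraints · Probust control · Semilinear evolution equations · Shape variations

**Mathematics Subject Classification** 49K27 · 49K45 · 90C15

## 1 Introduction

When a control is fixed before the parameters of a system are known, it is often impossible to respect the state constraints for every parameter value. It is then natural to require them with high probability. We study optimality conditions for such problems, governed by
$$\dot{\mathbf x}(t)=A(\xi)\mathbf x(t)+B(\xi)F(t,\mathbf x(t),u(t),\xi),\qquad \mathbf x(0)=x_0(\xi),\tag{1}$$
where $\xi$ is random and $u$ is deterministic. The probability of success is
$$\varphi(u)=\mathbb P\big[\Psi(\theta,\mathbf x(\tau(\theta)),\xi)\le0\ \text{ for all }\theta\in\Theta\big].\tag{2}$$
The compact index set $\Theta$ allows for terminal constraints and for constraints that are pointwise in time and space.

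Van Ackooij, Henrion and Zidani [2, Theorems 4.3 and 4.4] obtained a Pontryagin principle for linear systems that are affine in an elliptically distributed vector $\xi$. They assume a convex control set and one convex terminal inequality, satisfied strictly at the centre of the law. They leave nonlinear systems and nonconvex dependence on $\xi$ as open questions. Van Ackooij, Geiersbach and Zidani [1] recently treated pointwise constraints for a linear parabolic equation, again with affine elliptical uncertainty and convex constraints. Elliptic equations are considered in [8, 9].

All these works first compute a derivative or a subdifferential of $\varphi$ by the spherical-radial decomposition. For this calculus see also [10], and [3, 19] for particular nonconvex structures and for infinite-dimensional noise. Without convexity, the classical derivative formula is a surface integral, and it requires a nonvanishing gradient with respect to the parameter [17]. Pogodaev [15] proved a maximum principle with such an integral for a random initial state with smooth density and a regular target. Principles for average, risk-averse and worst-case costs are given in [4, 16, 18].

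For nonlinear problems the gradient may vanish on the boundary of the success set. Then $\varphi$ can have a kink or a jump, and optimal controls can stay at this singularity for a whole interval of thresholds (Example 4.2). We therefore do not differentiate $\varphi$. We vary the control and the set of successful parameters together, which only requires a lower bound for $\varphi$. Under the assumptions of Section 2 and the tail condition $(\mathbf H_G)$, we obtain the following.

- Theorem 4.1 gives a global maximum condition on the Hamiltonian, together with a *balance law* for the multiplier. This law is available for Sobolev densities, for Gaussian laws in any dimension, and locally for continuous densities.
- Theorem 4.2 identifies the multiplier for a continuous density on $\mathbb R^n$, up to a defect on the critical set. For one $C^2$ inequality it confines the defect by conditions on the Hessian, which are sharp.
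- Corollary 4.4 recovers the principles of [2], under three minor provisos stated there.

Several ingredients are classical. Viewing a chance constraint as a worst-case constraint over a variable set is the confidence method of Kibzun and Kan [14]. We also use Hadamard's domain variations [11], relaxed controls [20] and Clarke's calmness [6]. The regularity of sublevel volumes at nondegenerate critical points is studied in [12]. To our knowledge, the resulting maximum principle and the description of its defect are new.

Section 2 states the problem. Section 3 contains the estimates for probability functions. Section 4 proves the optimality conditions and discusses examples.

## 2 Formulation of the Problem

Let $\mathbb X$, $\mathbb Y$, $Z$ be separable Banach spaces, with $\mathbb Y$ reflexive, and put $\mathcal C=C([0,T];\mathbb X)$. Let $U$ be a Polish space, $\Theta$ a compact metric space and $\tau:\Theta\to[0,T]$ a continuous map. The random element $\xi:\Omega\to Z$ is defined on $(\Omega,\mathcal F,\mathbb P)$ and has law $\mu$. We fix conjugate exponents $r,r'\in(1,\infty)$. The letter $c$ denotes positive constants that may change from line to line.

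Write $X_0(z)(t)=e^{tA(z)}x_0(z)$ and $R(t,z)=e^{tA(z)}B(z)$. For $\xi=z$, equation (1) means
$$\mathbf x(t)=X_0(z)(t)+\int_0^tR(t-s,z)F(s,\mathbf x(s),u(s),z)\,ds.\tag{3}$$
Only $X_0$ and $R$ are used below, so $B(z)$ may be unbounded.

$(\mathbf H_S)$

(a) The map $X_0:Z\to\mathcal C$ is $C^1$. For some $\alpha\in[0,1/r')$, the map $z\mapsto R(\cdot,z)$ is $C^1$ into the Banach space of strongly continuous families $R:(0,T]\to L(\mathbb Y,\mathbb X)$ with finite norm $\sup_t t^\alpha\|R(t)\|$. Both derivatives are bounded on bounded sets.

(b) The map $F:[0,T]\times\mathbb X\times U\times Z\to\mathbb Y$ is Borel, and $C^1$ in $(x,z)$. There is a Borel function $N\ge1$ such that, for every $\rho>0$,
$$\|F(t,x,v,z)\|\le c_\rho N(t,v)(1+\|x\|)\quad\text{if }\|z\|\le\rho,$$
$$\|D_{(x,z)}F(t,x,v,z)\|\le c_\rho N(t,v)\quad\text{if }\|x\|,\|z\|\le\rho.$$

$(\mathbf H_\Psi)$ The function $\Psi:\Theta\times\mathbb X\times Z\to\mathbb R$ is continuous, and Fréchet differentiable in $(x,z)$. The derivative is bounded on bounded sets and weak\* continuous in $(\theta,x,z)$.

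The set $\mathcal U$ of admissible controls consists of the Borel maps $u:[0,T]\to U$ with $N(\cdot,u(\cdot))\in L^r(0,T)$.

A *mixture* of $u_0,\dots,u_k\in\mathcal U$ is a family $\sigma(t)=\sum_ia_i(t)\delta_{u_i(t)}$ with Borel weights $a_i\ge0$, $\sum_ia_i=1$. A function of $v$ is evaluated at $\sigma(t)$ by averaging. The mixtures of all finite families form a convex set containing $\mathcal U$. For two mixtures of the same family we put $|\sigma-\sigma'|=\max_i\|a_i-a_i'\|_\infty$.

**Lemma 2.1** *Assume $(\mathbf H_S)$ and fix $u_0,\dots,u_k\in\mathcal U$. For each of their mixtures $\sigma$ and each $z$, equation (3) has a unique solution $\mathbf x_z^\sigma\in\mathcal C$. For $z$ in a bounded set, this solution is bounded and Lipschitz as a function of $(\sigma,z)$. The map $(\varepsilon,z)\mapsto\mathbf x_z^{(1-\varepsilon)\sigma'+\varepsilon\sigma}$ is $C^1$ on $[0,1]\times Z$.*

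**Proof** Put $\mathcal R_zy(t)=\int_0^tR(t-s,z)y(s)\,ds$ for $y\in L^r(0,T;\mathbb Y)$. Hölder's inequality gives, for bounded $z$,
$$\|\mathcal R_zy(t)\|^r\le c\int_0^t\|y(s)\|^r\,ds.\tag{4}$$
By strong continuity and Vitali's theorem, $t\mapsto\mathbf 1_{(0,t)}R(t-\cdot,z)y$ is continuous into $L^1(0,T;\mathbb X)$. In particular $\mathcal R_zy\in\mathcal C$.

Let $\bar N=\sum_iN(\cdot,u_i)$. Local solutions exist by contraction on intervals where $\int\bar N^r$ is small. By (4), a solution $\mathbf x$ and the difference $\mathbf e$ of two solutions satisfy
$$\|\mathbf x(t)\|^r\le c+c\int_0^t\bar N^r(1+\|\mathbf x\|^r),\qquad \|\mathbf e(t)\|^r\le c\big(|\sigma-\sigma'|+\|z-z'\|\big)^r+c\int_0^t\bar N^r\|\mathbf e\|^r .$$
Gronwall's lemma yields global existence, uniqueness and the bounds.

By dominated convergence, $(\mathbf x,z)\mapsto F(\cdot,\mathbf x,u_i,z)$ is $C^1$ from $\mathcal C\times Z$ into $L^r(0,T;\mathbb Y)$. If $\mathcal M$ denotes multiplication by $F_x$ along a solution, iteration of (4) gives $\|(\mathcal R_z\mathcal M)^j\|^r\le c^j/j!$. Hence $I-\mathcal R_z\mathcal M$ and $I-\mathcal M\mathcal R_z$ are invertible, and the implicit function theorem applies. □

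The running reward satisfies the following assumption.

$(\mathbf H_\ell)$ The function $\ell:[0,T]\times\mathbb X\times U\times\Omega\to\mathbb R$ is jointly measurable, and $C^1$ in $x$. For each family $u_0,\dots,u_k\in\mathcal U$ there are a Borel function $M\ge1$ on $Z$ and $D\in L^1((0,T)\times\Omega)$ such that its mixtures satisfy
$$\|\mathbf x_z^\sigma\|_{\mathcal C}\le M(z),\qquad \|\mathbf x^\sigma_z-\mathbf x_z^{\sigma'}\|_{\mathcal C}\le M(z)|\sigma-\sigma'|,$$
and, whenever $\|x\|\le M(\xi(\omega))$,
$$|\ell(t,x,u_i(t),\omega)|+M(\xi(\omega))\,\|\ell_x(t,x,u_i(t),\omega)\|\le D(t,\omega).$$

We set
$$g(\sigma,\theta,z)=\Psi(\theta,\mathbf x_z^\sigma(\tau(\theta)),z),\qquad G(\sigma,z)=\max_{\theta\in\Theta} g(\sigma,\theta,z),$$
$$\mathcal J(\sigma)=\mathbb E\int_0^T\ell(t,\mathbf x_\xi^\sigma(t),\sigma(t),\cdot)\,dt,$$
so that $\varphi(u)=\mu\{G(u,\cdot)\le0\}$. Given $\kappa\ge0$ and $p_0\in\mathbb R\cup\{-\infty\}$, the problem is
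$$(\mathcal P)\qquad\text{Maximize }\big\{\mathcal J(u)+\kappa\varphi(u)\ :\ u\in\mathcal U,\ \varphi(u)\ge p_0\big\}.$$
The two problems of [2] correspond to $(\kappa,p_0)=(1,-\infty)$ and to $\kappa=0$.

For a threshold $b\in\mathbb R$, let $(\mathcal P^b)$ be the problem with $\Psi-b$ and $p_0-b$ in place of $\Psi$ and $p_0$. Its value $\operatorname{val}(b)$ is nondecreasing in $b$. We call $(\mathcal P)$ *calm* if, for some $c_*\ge0$,
$$\operatorname{val}(b)\le\operatorname{val}(0)+c_*b\quad\text{for all small }b\ge0.$$

Mixtures can serve as competitors, provided the inequalities are strict.

**Lemma 2.2** *Assume $(\mathbf H_S)$, $(\mathbf H_\Psi)$, $(\mathbf H_\ell)$. If a mixture $\sigma$ satisfies $\mu\{G(\sigma,\cdot)<b\}>p_0-b$, then*
$$\mathcal J(\sigma)+\kappa\,\mu\{G(\sigma,\cdot)<b\}\le\operatorname{val}(b).$$

**Proof** Divide $[0,T]$ into $j$ equal intervals $I$, and each $I$ into pieces of lengths $\int_Ia_i$. Let $u^j\in\mathcal U$ equal $u_i$ on the $i$-th pieces. Its weights $a_i^j\in\{0,1\}$ converge weak\* to $a_i$ in $L^\infty(0,T)$.

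Fix $z$. The operators $y\mapsto\int_0^T(a_i^j-a_i)y$ are uniformly bounded on $L^1(0,T;\mathbb X)$. They tend to zero pointwise, hence uniformly on compact sets. By the continuity noted after (4),
$$\sup_t\Big\|\int_0^t(a_i^j-a_i)(s)R(t-s,z)F(s,\mathbf x_z^\sigma(s),u_i(s),z)\,ds\Big\|\to0 .$$
Gronwall's lemma gives $\mathbf x_z^{u^j}\to\mathbf x_z^\sigma$ in $\mathcal C$, and so $G(u^j,z)\to G(\sigma,z)$. By Fatou's lemma,
$$\liminf_j\mu\{G(u^j,\cdot)\le b\}\ge\mu\{G(\sigma,\cdot)<b\}.$$
Thus $u^j$ is feasible for $(\mathcal P^b)$ when $j$ is large. Dominated convergence and the weak\* convergence of the weights give $\mathcal J(u^j)\to\mathcal J(\sigma)$. □

Now fix $\bar u\in\mathcal U$ with states $\bar{\mathbf x}_z$, and put $\sigma_\varepsilon=(1-\varepsilon)\delta_{\bar u}+\varepsilon\sigma$. We abbreviate $g(\theta,z)=g(\bar u,\theta,z)$ and $G(z)=G(\bar u,z)$. Define
$$\Delta F(t,v,z)=F(t,\bar{\mathbf x}_z(t),v,z)-F(t,\bar{\mathbf x}_z(t),\bar u(t),z),$$
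and define $\Delta\ell(t,v,\omega)$ in the same way. The adjoint states $\boldsymbol p_{\theta,z},\boldsymbol q_\omega\in L^{r'}(0,T;\mathbb Y')$ solve
$$\boldsymbol p_{\theta,z}(t)=\mathbf 1_{t<\tau(\theta)}R(\tau(\theta)-t,z)^*\Psi_x+\int_t^TR(s-t,z)^*F_x(s)^*\boldsymbol p_{\theta,z}(s)\,ds,\tag{5a}$$
$$\boldsymbol q_\omega(t)=\int_t^TR(s-t,\xi(\omega))^*\big[F_x(s)^*\boldsymbol q_\omega(s)+\ell_x(s)\big]\,ds.\tag{5b}$$
The derivatives are evaluated along the reference trajectory. These are the mild forms of the usual backward equations, after application of $B^*$.

**Lemma 2.3** *Under the assumptions of Lemma 2.2, equations (5) have unique solutions, for all $(\theta,z)$ and almost all $\omega$. They admit versions that are jointly measurable in time and in the parameters. For every mixture $\sigma$,*
$$h_\sigma(\theta,z):=\frac d{d\varepsilon}g(\sigma_\varepsilon,\theta,z)\Big|_{0^+}=\int_0^T\langle\boldsymbol p_{\theta,z}(t),\Delta F(t,\sigma(t),z)\rangle\,dt,$$
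$$j_\sigma:=\frac d{d\varepsilon}\mathcal J(\sigma_\varepsilon)\Big|_{0^+}=\mathbb E\int_0^T\big[\Delta\ell(t,\sigma(t),\cdot)+\langle\boldsymbol q(t),\Delta F(t,\sigma(t),\xi)\rangle\big]dt .$$
*The last integrand belongs to $L^1((0,T)\times\Omega)$.*

**Proof** The derivative of the state is $\mathbf y^\sigma=\mathcal R_z(I-\mathcal M\mathcal R_z)^{-1}\Delta F$. For $\phi\in\mathcal C'$ we therefore have $\langle\phi,\mathbf y^\sigma\rangle=\langle\boldsymbol p,\Delta F\rangle$, where $\boldsymbol p$ is the unique solution of
$$\boldsymbol p=\mathcal R_z^*\phi+\mathcal R_z^*\mathcal M^*\boldsymbol p.$$
The choices $\phi(\mathbf y)=\Psi_x\mathbf y(\tau(\theta))$ and $\phi(\mathbf y)=\int_0^T\ell_x\mathbf y$ give (5). The two formulas follow, the second by dominated convergence.

The solutions depend weakly measurably on the parameters. Since $L^{r'}(0,T;\mathbb Y')$ is separable, they are strongly measurable and have jointly measurable versions.

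For $u\in\mathcal U$ and a Borel set $I\subset[0,T]$, let $u_I$ equal $u$ on $I$ and $\bar u$ elsewhere. Assumption $(\mathbf H_\ell)$ for the pair $(\bar u,u)$ gives $\|\mathbf y^{u_I}\|_{\mathcal C}\le M(\xi)$. Hence
$$\Big|\int_I\langle\boldsymbol q_\omega(t),\Delta F(t,u(t),\xi(\omega))\rangle\,dt\Big|\le\int_0^TD(t,\omega)\,dt\quad\text{for all }I.$$
This proves the integrability. □

## 3 Lower Estimates for Probability Functions

This section uses only the law $\mu$ and a continuous function $g:\Theta\times Z\to\mathbb R$, with $G=\max_\theta g$. The *success set* and the *contact set* are
$$K=\{z\in\operatorname{supp}\mu:G(z)\le0\},\qquad\Gamma=\{(\theta,z)\in\Theta\times K:g(\theta,z)=0\}.$$

### 3.1 The Boundary Layer

Given a continuous weight $w:Z\to[1,\infty)$, let
$$L_\varepsilon=\{z\in K:G(z)>-\varepsilon w(z)\}.$$
These are the parameters that a perturbation of size $\varepsilon w$ can turn into failures.

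**Definition 3.1** The layer is *tight on* $S\subset Z$ if, for every $\delta>0$, there is a compact set $C\subset S$ with
$$\limsup_{\varepsilon\downarrow0}\varepsilon^{-1}\mu(L_\varepsilon\setminus C)\le\delta .$$

For $S=Z$ this concerns only the tails. It does not require $\mu(L_\varepsilon)=O(\varepsilon)$.

Recall that an elliptical vector with generator $\mathrm k$ has the law of $z_0+\rho L\eta$. Here $L$ is an invertible matrix, $\eta$ has the uniform law $\nu_{\rm U}$ on $\mathbb S^{n-1}$, and $\rho$ is independent of $\eta$ with density $\tilde f(\rho)=\tilde c\rho^{n-1}\mathrm k(\rho^2)$. For Gaussian measures we refer to [5].

**Proposition 3.1** *The layer is tight on $Z$ in each of the following cases.*

*(i) $K$ is compact.*

*(ii) $\mu$ is Gaussian and $w(z)\le e^{c\|z\|}$. Moreover, for some unit vector $e$ of the Cameron–Martin space, all $\varepsilon>0$ and all $z$ outside a compact set $C_0$,*
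$$\operatorname{Leb}\{t\in[0,1]:-\varepsilon<G(z+te)\le0\}\le c\,\varepsilon\, e^{c\|z\|}.$$

*(iii) $\mu$ is elliptical, $G$ and $w$ are convex, and $G(z_0)<0$. Moreover, $\rho\tilde f(\rho)w(z)\to0$ as $z=z_0+\rho L\eta$ tends to infinity in $\{G\le0\}$.*

**Proof** In case (i), take $C=K$.

In case (ii), $\mu$ is the law of $Y+te$, with $Y$ Gaussian and $t$ an independent standard normal variable. Let $k$ be an integer with $Y+ke\notin C_0$. The set of $t\in[k,k+1]$ with $Y+te\in L_\varepsilon$ has length at most $c\varepsilon e^{c(\|Y\|+|k|)}$. For a compact set $C'$, put
$$C=(C'+[-k_0,k_0+1]e)\cup(C_0+[0,1]e).$$
Then
$$\varepsilon^{-1}\mu(L_\varepsilon\setminus C)\le c\sum_ke^{c|k|-(|k|-1)_+^2/2}\;\mathbb E\big[e^{c\|Y\|}(\mathbf 1_{Y\notin C'}+\mathbf 1_{|k|>k_0})\big].$$
By Fernique's theorem, this is small for large $C'$ and $k_0$.

In case (iii) we adapt the slope estimate [2, (20)]. Let $a=-G(z_0)$ and $\varepsilon\le a/(2w(z_0))$. On a fixed ray put $y(\rho)=-G/w$. The set
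$$I=\{0\le y<\varepsilon\}=\{G\le0\}\setminus\{G+\varepsilon w\le0\}$$
is an interval. For fixed $\rho\in I$, the convex function $G+y(\rho)w$ vanishes at $\rho$ and is at most $-a/2$ at $0$. Therefore, almost everywhere on $I$,
$$-y'=\frac{G'+yw'}{w}\ge\frac a{2\rho w}.$$
Since $\int_I(-y')\le\varepsilon$, we get
$$\int_{I\cap(\rho_1,\infty)}\tilde f\le\frac{2\varepsilon}a\sup_{I\cap(\rho_1,\infty)}\rho\tilde fw.$$
The supremum tends to zero as $\rho_1\to\infty$, uniformly in $\eta$. Integrating in $\eta$ finishes the proof. □

### 3.2 Deformations of the Success Set

If $V:Z\to Z$ is Lipschitz, then $T_\varepsilon=I+\varepsilon V$ is a homeomorphism for small $\varepsilon$.

**Definition 3.2** A *deformation class* is a pair $(\mathcal V,\Lambda)$, where $\mathcal V$ is a vector space of Lipschitz fields with bounded support and $\Lambda:\mathcal V\to\mathbb R$ is linear, such that
$$\mu\big(T_\varepsilon(K\setminus E_\varepsilon)\big)\ge\mu(K)-\mu(E_\varepsilon)+\varepsilon\Lambda(V)+o(\varepsilon)\tag{6}$$
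for every $V\in\mathcal V$ and all Borel sets $E_\varepsilon\subset K$ with $\mu(E_\varepsilon)=O(\varepsilon)$.

The class $\mathcal V=\{0\}$ is available for every law. Standard changes of variables give larger ones.

**Lemma 3.1** *The following are deformation classes.*

*(i) If $\mu$ has a density $f\in W^{1,1}_{\rm loc}(O)$ on an open set $O\subset Z=\mathbb R^n$, take $\mathcal V=C_c^\infty(O;\mathbb R^n)$ and*
$$\Lambda(V)=\int_K\operatorname{div}(fV)\,dz.$$

*(ii) If instead $f$ is continuous and positive on $O$, and $K$ has a locally Lipschitz boundary in $O$ with outer normal $\nu$, take the same $\mathcal V$ and*
$$\Lambda(V)=\int_{\partial K}fV\cdot\nu\,d\mathcal H^{n-1}.$$

*(iii) If $\mu$ is Gaussian, take the finite sums $V=\sum_i\chi_ie_i$, with $\chi_i$ Lipschitz of bounded support and $e_i$ in the Cameron–Martin space, and*
$$\Lambda(V)=\sum_i\int_K(\partial_{e_i}\chi_i-\hat e_i\chi_i)\,d\mu.$$
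*Here $\hat e_i$ is the centred Gaussian variable associated with $e_i$.*

**Proof** For (i) and (iii), it suffices to find $d_V\in L^1(\mu)$ with $\Lambda(V)=\int_Kd_V\,d\mu$ and
$$\mu(T_\varepsilon E)=\mu(E)+\varepsilon\int_Ed_V\,d\mu+o(\varepsilon)$$
uniformly over Borel sets $E$.

In case (i), $\varepsilon^{-1}(f\circ T_\varepsilon\det DT_\varepsilon-f)\to\operatorname{div}(fV)$ in $L^1(O)$. The limit vanishes almost everywhere on $\{f=0\}$, so $d_V=\operatorname{div}(fV)/f$ works.

In case (iii) we may take the $e_i$ orthonormal. Then $\mu$ is the law of $Y+\sum_it_ie_i$, with $t$ a standard normal vector independent of $Y$. The map $T_\varepsilon$ preserves each fibre $Y+\operatorname{span}(e_i)$. Changing variables on the fibres gives
$$\mu(T_\varepsilon E)=\int_E\det(I+\varepsilon D_t\chi)\,e^{-\varepsilon t\cdot\chi-\varepsilon^2|\chi|^2/2}\,d\mu .$$
Since $\chi$ and $D_t\chi$ are bounded, the integrand is differentiable at $\varepsilon=0$ in $L^1(\mu)$, with the stated derivative.

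In case (ii), Piola's identity and the divergence theorem give, for smooth $f$,
$$\mu(T_\varepsilon K)-\mu(K)=\int_0^\varepsilon\!\int_{\partial K}f\circ T_s\,\det DT_s\;\big((DT_s)^{-1}V\big)\cdot\nu\,d\mathcal H^{n-1}ds .$$
This extends to continuous $f$ by uniform approximation near $\operatorname{supp}V$. The right side equals $\varepsilon\Lambda(V)+o(\varepsilon)$. Finally, $f\circ T_\varepsilon\det DT_\varepsilon/f\to1$ uniformly on $\operatorname{supp}V$, so $\mu(T_\varepsilon E_\varepsilon)=\mu(E_\varepsilon)+o(\varepsilon)$. □

### 3.3 A First-Order Lower Bound

Suppose that the layer is tight on $S$. Choose compact sets $C_1\subset C_2\subset\dots\subset S$ with
$$\limsup_{\varepsilon\downarrow0}\varepsilon^{-1}\mu(L_\varepsilon\setminus C_j)\le2^{-j-1},\qquad\text{and put}\qquad\beta(z)=\#\{j\ge1:z\notin C_j\}.\tag{7}$$
Then $\{\beta\le j\}=C_{j+1}$. So $\beta$ is lower semicontinuous, has compact sublevel sets, and is infinite outside $S$.

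**Proposition 3.2** *Let $(\mathcal V,\Lambda)$ be a deformation class and $V\in\mathcal V$. Let $g_\varepsilon$ be continuous functions on $\Theta\times K$ such that, for small $\varepsilon$,*
$$|g_\varepsilon-g|\le c\,\varepsilon(w+|g|),\qquad\text{and}\qquad\frac{g_\varepsilon-g}\varepsilon\to h\ \text{ uniformly on compact sets}.\tag{8}$$
*Suppose that $h<a\,w\beta$ on $\Gamma$ for some $a>0$. Then $E_\varepsilon=\{z\in K:\max_\theta g_\varepsilon(\theta,z)\ge0\}$ satisfies*
$$\mu\big(T_\varepsilon(K\setminus E_\varepsilon)\big)\ge\mu(K)+\varepsilon(\Lambda(V)-a)+o(\varepsilon).$$

**Proof** By (6), it suffices to show that $\limsup_{\varepsilon\downarrow0}\varepsilon^{-1}\mu(E_\varepsilon)\le a$.

Fix $j\ge0$. On the compact set $\Theta\times(K\cap C_{j+1})$ we have $g\le0$, and the continuous function $h-ajw$ is negative where $g=0$. Hence there is $\eta>0$ such that $h-ajw\le-\eta$ wherever $g\ge-\eta$ on this set.

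Let $z\in K\cap C_{j+1}$ lie outside $L_{aj\varepsilon}$. If $g(\theta,z)\ge-\eta$, then
$$g_\varepsilon(\theta,z)\le-aj\varepsilon w(z)+\varepsilon h(\theta,z)+o(\varepsilon)\le-\eta\varepsilon+o(\varepsilon).$$
Otherwise $g_\varepsilon(\theta,z)\le-\eta+O(\varepsilon)$. Both remainders are uniform. So $E_\varepsilon\cap C_{j+1}\subset L_{aj\varepsilon}$ for small $\varepsilon$, where $L_0=\emptyset$.

If $c\varepsilon\le1/2$, then (8) gives $g_\varepsilon\le G/2+c\varepsilon w$ on $\Theta\times K$. Hence $E_\varepsilon\subset L_{3c\varepsilon}$. For fixed $J$ and small $\varepsilon$ we obtain
$$\mu(E_\varepsilon)\le\sum_{j=1}^{J-1}\mu(L_{aj\varepsilon}\setminus C_j)+\mu(L_{3c\varepsilon}\setminus C_J).$$
Since $\sum_jj2^{-j-1}=1$, it follows that $\limsup\varepsilon^{-1}\mu(E_\varepsilon)\le a+3c\,2^{-J-1}$. Let $J\to\infty$. □

### 3.4 Sets on Which the Layer Does Not Concentrate

The multiplier will be carried by $S$, so we want to make $S$ small. Call a Borel set $E\subset Z$ *thin* if every point of $E$ has an open neighbourhood $Q$ and open sets $Q^\delta$, with $E\cap Q\subset Q^\delta\subset Q$, such that
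$$\lim_{\delta\downarrow0}\ \sup_{\varepsilon>0}\ \varepsilon^{-1}\mu\big(Q^\delta\cap\{-\varepsilon<G\le0\}\big)=0.\tag{9}$$

**Lemma 3.2** *If the layer is tight on $S$ and $E$ is thin, then the layer is tight on $S\setminus E$.*

**Proof** Cover $E$ by countably many such neighbourhoods $Q_i$, $i\ge1$, on each of which $w$ is bounded. Given $\delta>0$, choose $\delta_i$ with $\mu(Q_i^{\delta_i}\cap L_\varepsilon)\le2^{-i}\delta\varepsilon$ for all $\varepsilon$. If $C$ is as in Definition 3.1, then $C\setminus\bigcup_iQ_i^{\delta_i}$ is a compact subset of $S\setminus E$ that works for $2\delta$. □

Let now $Z=\mathbb R^n$, and let $\nabla_zg$ exist and be continuous. We split the level set $\{G=0\}$ into its closed *critical part*
$$\Sigma_c=\big\{z:\ G(z)=0,\ \ 0\in\operatorname{conv}\{\nabla_zg(\theta,z):g(\theta,z)=0\}\big\}$$
and its *regular part* $\Sigma_r=\{G=0\}\setminus\Sigma_c$.

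Near a regular point, separation and compactness give a unit vector $e$ with $\nabla_zg(\theta,z)\cdot e\ge c>0$ for all maximizing $\theta$. So the locally Lipschitz function $G$ increases at rate at least $c$ along $e$. Near that point, $\{G\le0\}$ is therefore a Lipschitz subgraph with boundary $\Sigma_r$.

**Lemma 3.3** *Let $\mu$ have a continuous density $f$ on $\mathbb R^n$.*

*(i) The set $\Sigma_r\cap\{f=0\}$ is thin.*

*Suppose also that $\Theta$ is a singleton and $G\in C^2$.*

*(ii) The set $\{z\in\Sigma_c:\operatorname{rank}\nabla^2G(z)\ge3\}$ is thin.*

*(iii) The set of $z\in\Sigma_c$ at which $\nabla^2G(z)$ has a positive eigenvalue is thin, provided that*
$$\int_{\Sigma_r\cap Q}\frac{d\mathcal H^{n-1}}{|\nabla G|}<\infty\quad\text{for every bounded open set }Q.\tag{10}$$

**Proof** (i) On a small neighbourhood $Q$ of a regular point, monotonicity along $e$ gives $\operatorname{Leb}(Q\cap\{-\varepsilon<G\le0\})\le c\varepsilon$. Take $Q^\delta=Q\cap\{f<\delta\}$.

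Since $f$ is locally bounded, in (ii) and (iii) it suffices to prove (9) for Lebesgue measure.

(ii) Choose orthogonal coordinates $z=(x,y)$, with $x\in\mathbb R^3$, such that $\nabla_x^2G$ is invertible at the given point. On a small product of balls $Q$,
$$c_1|x-x'|\le|\nabla_xG(x,y)-\nabla_xG(x',y)|\le c_2|x-x'|.$$
Fix $y$. The set $\{x:\rho\le|\nabla_xG|<2\rho\}$ has diameter at most $4\rho/c_1$. It is covered by balls of radius $\rho/(2c_2)$ centred in it, whose number is bounded independently of $\rho$ and $y$.

On each such ball, the derivative of $G$ in the direction of $\nabla_xG$ at the centre is at least $\rho/2$. So the part of the ball where $-\varepsilon<G\le0$ has volume at most $c\rho^2\cdot\varepsilon/\rho$.

Sum over $\rho=2^{-j}\delta$, $j\ge1$, noting that $\nabla_xG(\cdot,y)$ has at most one zero, and integrate in $y$. For $Q^\delta=Q\cap\{|\nabla_xG|<\delta\}$ this gives the bound $c\varepsilon\delta$.

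(iii) Choose orthogonal coordinates $z=(t,y)$, with $t\in\mathbb R$, and a box $Q=I\times Q'$ such that
$$0<c_1\le\partial_t^2G\le c_2\ \text{ on }Q,\qquad G>0\ \text{ on }\partial I\times Q'.$$
Only those $y$ matter for which $\{t\in I:G(t,y)\le0\}$ is an interval $[t_-,t_+]$ of length $l(y)>0$. For these,
$$-G(t,y)\ge\tfrac{c_1}2(t-t_-)(t_+-t)\ \text{ on }[t_-,t_+],\qquad 0<\partial_tG(t_+,y)\le\tfrac{c_2}2\,l(y).$$
By the first inequality, the slice of $\{-\varepsilon<G\le0\}$ has length at most $8\varepsilon/(c_1l(y))$. The graph of $t_+$ lies in $\Sigma_r$, and on it $d\mathcal H^{n-1}/|\nabla G|=dy/\partial_tG$. So the second inequality and (10) give $\int_{\{l>0\}}dy/l(y)<\infty$.

Take $Q^\delta=Q\cap\{|\partial_tG|<\delta\}$. For fixed $y$, its slice shrinks as $\delta\downarrow0$ to the minimizer of $G(\cdot,y)$, where $G<0$. Hence
$$\sup_{\varepsilon>0}\varepsilon^{-1}\operatorname{Leb}\{t:(t,y)\in Q^\delta,\ -\varepsilon<G(t,y)\le0\}\to0 .$$
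This quantity is dominated by $8/(c_1l(y))$, so (9) follows by dominated convergence. □

## 4 Analysis of the Control Problem

We apply Section 3 to $g(\theta,z)=g(\bar u,\theta,z)$, under the following tail condition at $\bar u$.

$(\mathbf H_G)$ There are a continuous weight $w\ge1$ and a Borel set $S\subset Z$ such that the layer is tight on $S$. Moreover, for every mixture $\sigma$ and all small $\varepsilon$,
$$|g(\sigma_\varepsilon,\theta,z)-g(\theta,z)|\le c_\sigma\,\varepsilon\,\big(w(z)+|g(\theta,z)|\big)\quad\text{on }\Theta\times K.\tag{11}$$

By Lemma 2.1, $(\mathbf H_G)$ holds with $w=1$ and $S=Z$ whenever $K$ is compact. In $\mathbb R^n$ this covers every bounded $\xi$ and every coercive $G$.

**Theorem 4.1** *Assume $(\mathbf H_S)$, $(\mathbf H_\Psi)$ and $(\mathbf H_\ell)$. Let $\bar u$ be an optimal control for $(\mathcal P)$ satisfying $(\mathbf H_G)$, and let $(\mathcal V,\Lambda)$ be a deformation class.*

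*Then there are $\lambda_0,\lambda\ge0$ and a nonnegative Borel measure $m$ on $\Gamma$, concentrated on $\Theta\times S$ and with $\int w\,dm<\infty$, such that*
$$(\lambda_0,\lambda,m)\ne0,\qquad\lambda=0\ \text{ if }\varphi(\bar u)>p_0,\tag{12a}$$
*and the following balance law holds:*
$$\int_\Gamma D_zg(\theta,z)V(z)\,dm=(\kappa\lambda_0+\lambda)\,\Lambda(V)\qquad\text{for all }V\in\mathcal V.\tag{12b}$$
*Moreover, for almost every $t$ and every $v\in U$, the integrals below converge absolutely and*
$$H(t,v):=\lambda_0\,\mathbb E\big[\Delta\ell(t,v,\cdot)+\langle\boldsymbol q(t),\Delta F(t,v,\xi)\rangle\big]-\int_\Gamma\langle\boldsymbol p_{\theta,z}(t),\Delta F(t,v,z)\rangle\,dm\ \le\ 0 .\tag{12c}$$
*Thus $\bar u(t)$ maximizes $H(t,\cdot)$ over $U$. If $(\mathcal P)$ is calm, one can take $\lambda_0=1$.*

**Proof** *Step 1: variations.* A variation is a triple $d=(\sigma,V,b)$, with $\sigma$ a mixture and $V\in\mathcal V$. If $(\mathcal P)$ is calm we allow all $b\ge0$. Otherwise we impose $b=0$ and set $c_*=0$. The variations form a convex set. Put
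$$g_\varepsilon(\theta,z)=g(\sigma_\varepsilon,\theta,z+\varepsilon V(z))-\varepsilon b,\qquad h_d=h_\sigma+D_zg\,V-b .$$
The field $V$ is bounded and has bounded support. So Lemma 2.1, $(\mathbf H_\Psi)$ and (11) give the first part of (8). The derivative $\partial_\varepsilon g_\varepsilon$ is jointly continuous in $(\varepsilon,\theta,z)$, which gives the second part with $h=h_d$. In particular, $h_d/w$ is bounded and continuous on $\Gamma$. The definition of $E_\varepsilon$ gives
$$T_\varepsilon(K\setminus E_\varepsilon)\subset\{G(\sigma_\varepsilon,\cdot)<\varepsilon b\}.\tag{13}$$

*Step 2: a compact set of candidates.* Let $\beta$ be as in (7). Let $\Pi$ be the set of triples $(\lambda_0,\lambda,\pi)$, with $\lambda_0,\lambda\ge0$ and $\pi$ a nonnegative measure on $\Gamma$, such that
$$\lambda_0+\lambda+\pi(\Gamma)=1,\qquad\int\beta\,d\pi\le\kappa\lambda_0+\lambda,\qquad\lambda=0\ \text{ if }\varphi(\bar u)>p_0 .$$
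This set is nonempty and convex. By the properties of $\beta$ and Prokhorov's theorem, it is compact for the narrow topology. The function
$$\mathcal L(\lambda_0,\lambda,\pi;d)=\lambda_0(j_\sigma-c_*b)+\lambda b+(\kappa\lambda_0+\lambda)\Lambda(V)-\int\frac{h_d}w\,d\pi$$
is continuous and linear in $(\lambda_0,\lambda,\pi)$, and affine in $d$. We claim that some element of $\Pi$ satisfies $\mathcal L\le0$ for all $d$.

*Step 3: proof of the claim.* Suppose the claim is false. By compactness, there are $d_1,\dots,d_k$ such that the compact convex image of $\Pi$ under $(\mathcal L(\cdot\,;d_i))_i$ misses $(-\infty,0]^k$. Separating these two sets, we find a convex combination $d=(\sigma,V,b)$ of the $d_i$ and $\eta>0$ with $\mathcal L(\cdot\,;d)\ge\eta$ on $\Pi$.

Let $a_0$ be the supremum of $0$ and of the values of $h_d/(w\beta)$ at the points $\gamma\in\Gamma$ with $1\le\beta(\gamma)<\infty$. It is finite. We test the inequality $\mathcal L\ge\eta$ on normalized multiples of three kinds of triples.

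- The triples $(0,0,\delta_\gamma)$ with $\beta(\gamma)=0$ give $h_d(\gamma)<0$.
- The triples $(1,0,0)$ and $(1,0,\kappa\delta_\gamma/\beta(\gamma))$ give $j_\sigma-c_*b+\kappa(\Lambda(V)-a_0)\ge\eta$.
- If $\varphi(\bar u)=p_0$, the triples $(0,1,0)$ and $(0,1,\delta_\gamma/\beta(\gamma))$ give $b+\Lambda(V)-a_0\ge\eta$.

Put $a=a_0+\eta/(2+2\kappa)$. Then $h_d<aw\beta$ on $\Gamma$, and
$$j_\sigma+\kappa(\Lambda(V)-a)>c_*b,\qquad\Lambda(V)-a>-b\ \text{ if }\varphi(\bar u)=p_0.\tag{14}$$
By Proposition 3.2 and (13),
$$\varphi_\varepsilon:=\mu\{G(\sigma_\varepsilon,\cdot)<\varepsilon b\}\ge\varphi(\bar u)+\varepsilon(\Lambda(V)-a)+o(\varepsilon).$$
So $\varphi_\varepsilon>p_0-\varepsilon b$ for small $\varepsilon$, whether or not the constraint is active. Lemma 2.2 gives
$$\mathcal J(\sigma_\varepsilon)+\kappa\varphi_\varepsilon\le\operatorname{val}(\varepsilon b)\le\mathcal J(\bar u)+\kappa\varphi(\bar u)+c_*\varepsilon b .$$
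To first order in $\varepsilon$, this contradicts (14). The claim is proved.

*Step 4: the multipliers.* Take the element given by the claim and put $m=\pi/w$. Then (12a) holds. Since $\int\beta\,d\pi<\infty$, the measure $m$ is concentrated on $\Theta\times S$.

The variations $(\bar u,\pm V,0)$ give (12b). In the calm case, the variation $(\bar u,0,1)$ gives $\lambda+m(\Gamma)\le c_*\lambda_0$. Hence $\lambda_0>0$, and we may rescale to $\lambda_0=1$. Finally, the variations $(u,0,0)$ give
$$\lambda_0j_u-\int h_u\,dm\le0\qquad\text{for all }u\in\mathcal U.\tag{15}$$

*Step 5: the pointwise condition.* Fix $u\in\mathcal U$ and consider the signed measures on $[0,T]$
$$I\mapsto \frac{h_{u_I}(\theta,z)}{w(z)}=\frac1{w(z)}\int_I\langle\boldsymbol p_{\theta,z}(t),\Delta F(t,u(t),z)\rangle\,dt,\qquad(\theta,z)\in\Gamma .$$
By Step 1, this family is bounded on each Borel set $I$. By Nikodym's boundedness theorem [7, IV.9.8], it is bounded in total variation. Together with $\int w\,dm<\infty$ and Lemma 2.3, this justifies Fubini's theorem. So the integrals defining $H(t,u(t))$ converge absolutely for almost every $t$, and (15) becomes
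$$\int_0^TH(t,u(t))\,dt\le0.\tag{16}$$

The set of pairs $(t,v)$ at which one of the integrals fails to converge absolutely, or $H(t,v)>0$, is Borel. Suppose that its projection on $[0,T]$ is not a null set. The Jankov–von Neumann theorem [13, Theorem 18.1] gives a Lebesgue measurable selection $v(t)$ on this projection. There is a Borel set $I$ of positive measure on which $v$ is Borel and $N(t,v(t))$ is bounded. The control equal to $v$ on $I$ and to $\bar u$ elsewhere is admissible, and it contradicts (16). □

**Remark 4.1** If $\varphi(\bar u)>p_0$ or $\Lambda\ne0$, then (12a) and (12b) imply $(\lambda_0,m)\neq0$. If the constraint is active and $\Lambda=0$, the triple $(0,1,0)$ satisfies (12), and only the assertion for calm problems carries information. The balance law distinguishes (12) from worst-case principles [18], where $m$ is only required to be carried by the active set.

### 4.1 Structure of the Multiplier

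Let $Z=\mathbb R^n$. Disintegrate $m=m_z(d\theta)\,\bar m(dz)$ and put
$$\zeta(z)=\int\nabla_zg(\theta,z)\,dm_z(\theta).$$
This is an average of active gradients, so it does not vanish on $\Sigma_r$. For a single inequality, $\zeta=\nabla G$. We call the restriction of $\bar m$ to $\Sigma_c$ the *defect*.

**Theorem 4.2** *Assume $(\mathbf H_S)$, $(\mathbf H_\Psi)$, $(\mathbf H_\ell)$, and let $\mu$ have a continuous density $f$ on $\mathbb R^n$. Let $\bar u$ be optimal for $(\mathcal P)$ and satisfy $(\mathbf H_G)$. Then there are multipliers satisfying (12a) and (12c), with $m$ finite and with $\lambda_0=1$ in the calm case, such that*
$$|\zeta|\,\bar m=(\kappa\lambda_0+\lambda)\,f\,\mathcal H^{n-1}\qquad\text{on }\Sigma_r.\tag{17}$$
*If the defect vanishes, then $(\lambda_0,\lambda)\ne0$.*

*Suppose in addition that $\Theta$ is a singleton and $G\in C^2$. Then the multipliers can be chosen with the following properties.*

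*(i) The defect is concentrated on $\{z\in\Sigma_c:\operatorname{rank}\nabla^2G(z)\le2\}$.*

*(ii) If (10) holds, the defect is concentrated on*
$$\mathcal D=\big\{z:\ G(z)=0,\ \nabla G(z)=0,\ \nabla^2G(z)\preceq0,\ \operatorname{rank}\nabla^2G(z)\le2\big\}.$$

*Condition (10) holds automatically if $f>0$, $\kappa>0$ and $(\mathcal P)$ is calm.*

**Proof** By Lemmas 3.2 and 3.3(i), we may remove $\Sigma_r\cap\{f=0\}$ from $S$. In the open set $O=\{f>0\}\setminus\Sigma_c$, the set $K$ has the locally Lipschitz boundary $\Sigma_r\cap O$. Apply Theorem 4.1 with the class of Lemma 3.1(ii). The balance law becomes an identity of vector measures,
$$\zeta\,\bar m=(\kappa\lambda_0+\lambda)f\nu\,\mathcal H^{n-1}\qquad\text{on }\Sigma_r\cap O.$$
Taking total variations gives (17) on $\Sigma_r\cap O$. On $\Sigma_r\cap\{f=0\}$, both sides of (17) vanish.

If the defect vanishes and $\lambda_0=\lambda=0$, then (17) gives $m=0$, contrary to (12a).

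For (i) and (ii), we also remove from $S$ the sets of Lemma 3.3(ii) and (iii) before applying Theorem 4.1.

Finally, let $f>0$, $\kappa>0$ and $(\mathcal P)$ be calm. The first part of the proof gives multipliers with $\lambda_0=1$, so
$$\kappa\int_{\Sigma_r}\frac f{|\nabla G|}\,d\mathcal H^{n-1}\le m(\Gamma)<\infty.$$
Since $f$ is bounded away from zero on bounded sets, (10) follows. □

**Corollary 4.3** *Assume $(\mathbf H_S)$, $(\mathbf H_\Psi)$, $(\mathbf H_\ell)$. For almost every $b\in\mathbb R$, every optimal control of $(\mathcal P^b)$ that satisfies $(\mathbf H_G)$ obeys Theorem 4.1 with $\lambda_0=1$.*

*Suppose also that $\kappa>0$, that $\mu$ has a positive continuous density on $\mathbb R^n$, that $\Theta$ is a singleton and that $G\in C^2$. Then (12c) holds with $\lambda_0=1$ and*
$$m=(\kappa+\lambda)\frac f{|\nabla G|}\,\mathcal H^{n-1}\big|_{\Sigma_r}+m_d,$$
*where $m_d\ge0$ is concentrated on $\mathcal D$.*

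**Proof** The monotone function $\operatorname{val}$ has a finite derivative at almost every point of the interval where it is finite. At such a point $(\mathcal P^b)$ is calm. Apply Theorems 4.1 and 4.2. □

The optimal control changes with $b$, so Sard's theorem does not exclude critical points here.

### 4.2 The Linear Convex Case

In [2], the state equation is $\dot{\mathbf x}=A\mathbf x+B(z)u+E(t,z)$ in a Hilbert space. The maps $B$ and $E$ are affine in $z$, the semigroup is analytic, and $(-A)^{-\alpha}B(z)$ is bounded for some $\alpha<1/2$. The set $U$ is closed and convex. The terminal function $\Psi$ is convex and $C^1$, $\mu$ is elliptical with continuous generator, and $G(z_0)<0$.

The growth condition of [2] implies
$$|G(u,z)-G(z)|\le\psi(|z|)\quad\text{for }\|u-\bar u\|_{L^2}\le\rho_0\text{ and large }|z|,\tag{18}$$
where $\psi$ is nondecreasing and $\rho\tilde f(\rho)\psi(\delta\rho)\to0$ for all $\delta>0$. The reward is $C^1$ in $(x,v)$ and satisfies, for some $k\ge1$,
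$$|\ell|\le C_\ell(\omega)(1+\|x\|^k)(1+\|v\|^2),\qquad\|\ell_x\|+\|\ell_v\|\le C_\ell(\omega)(1+\|x\|^{k-1})(1+\|v\|).$$

We add three provisos: the spaces are separable, $\psi\not\equiv0$, and $\mathbb E[C_\ell(1+|\xi|)^k]<\infty$. The last one ensures that $\mathcal J$ is finite, which [2] also uses.

**Corollary 4.4** *In this setting Theorem 4.2 applies and the defect vanishes. Its conclusion implies the optimality systems of [2, Theorems 4.3 and 4.4], with the sign convention $\lambda\ge0$.*

**Proof** Take $r=2$, $R(t)=(-A)^\alpha e^{tA}$, $F=(-A)^{-\alpha}(B(z)v+E(t,z))$, $N=1+\|v\|$ and $M(z)=c(1+|z|)$, with $\alpha=0$ in finite dimensions. Then $(\mathbf H_S)$, $(\mathbf H_\Psi)$ and $(\mathbf H_\ell)$ hold.

The function $G(u,z)$ is defined for all $u\in L^2$ and is convex in each variable. Put
$$w(z)=1+\sup_{\|u-\bar u\|\le\rho_0}G(u,z)_+ .$$
This function is convex and finite, hence continuous. By (18), $w\le1+\psi(|z|)$ for large $z\in\{G\le0\}$. So Proposition 3.1(iii) gives tightness.

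For $\|u\|\le\rho_0$ and $\varepsilon\le1$, convexity gives
$$G(\bar u\pm\varepsilon u,z)-G(z)\le\varepsilon\big(w(z)+|G(z)|\big),$$
and the two left sides have a nonnegative sum. A mixture acts as its barycentre, so (11) follows. Thus $(\mathbf H_G)$ holds.

Since $G$ is convex and $G(z_0)<0$, the set $\Sigma_c$ is empty. So the defect vanishes and $(\lambda_0,\lambda)\ne0$. Parametrize $\{G=0\}$ by $z_\eta=z_0+\rho(\eta)L\eta$. In these coordinates (17) reads
$$dm=(\kappa\lambda_0+\lambda)\frac{\tilde f(\rho(\eta))}{\nabla G(z_\eta)\cdot L\eta}\,d\nu_{\rm U}(\eta).$$
Up to the sign displayed in (12c), the fraction is the weight in the terminal condition of the adjoint state of [2]. Differentiating (12c) at $\bar u(t)$ along segments of $U$ gives the variational inequalities of [2]. When $p_0=-\infty$ we have $\lambda=0$, and hence $\lambda_0>0$. □

### 4.3 Some Examples

**Example 4.1** (*Semilinear heat equation with a Gaussian initial field*) Let $\mathcal O\subset\mathbb R^d$ be a smooth bounded domain, and consider
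$$\partial_t\mathbf x=\Delta\mathbf x+\Phi(\mathbf x,u(t)),\qquad\partial_\nu\mathbf x=0,\qquad\mathbf x(0)=\xi .$$
Here $\Phi:\mathbb R\times U\to\mathbb R$ and $\Phi_x$ are bounded and continuous. The field $\xi$ is Gaussian in $C(\overline{\mathcal O})$, and its Cameron–Martin space contains the constant function $\mathbb 1$. Success means $\mathbf x\le x_{\max}$ on $\Theta=[0,T]\times\overline{\mathcal O}$, for a continuous bound $x_{\max}$.

Take $\mathbb X=Z=C(\overline{\mathcal O})$, $\mathbb Y=L^q(\mathcal O)$ with $d<q<\infty$, $r=2$ and $\alpha=d/(2q)$. Then $(\mathbf H_S)$ and $(\mathbf H_\Psi)$ hold, and Gronwall's lemma gives (11) with $w=1$. The parabolic comparison principle gives
$$D_zg(\theta,z)\mathbb 1\ge e^{-T\|\Phi_x\|_\infty}.$$
By Proposition 3.1(ii), $(\mathbf H_G)$ holds at every control.

So Theorem 4.1 applies, with the class of Lemma 3.1(iii), for any reward satisfying $(\mathbf H_\ell)$. Testing (12b) with $V=\chi\mathbb 1$, $\chi\ge0$, shows that $\lambda_0=\lambda=0$ would force $m=0$. Hence $(\lambda_0,\lambda)\ne0$.

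**Example 4.2** (*Each rank allowed in $\mathcal D$ occurs*) Let $\xi$ be standard normal in $\mathbb R^n$, and let $k\in\{0,1,2\}$ with $k\le n$. Put
$$\vartheta(z)=z_1^2+\dots+z_k^2+\big(z_{k+1}^2+\dots+z_n^2-1\big)_+^3 .$$
Consider $\dot x^1=u$, $\dot x'=\xi$ with $x(0)=0$, $T=1$, $\kappa=1$, $p_0=-\infty$ and
$$\Psi(x)=x^1+\vartheta(x')(\vartheta(x')-1).$$
This is a linear system of the type treated in [2], with a nonconvex $C^2$ function $\Psi$.

For small $y$, write $\vartheta_\pm(y)=(1\pm\sqrt{1+4y})/2$. Then
$$P(y):=\mu\{\vartheta(\vartheta-1)\le y\}=\mu\{\vartheta\le\vartheta_+(y)\}-\mu\{\vartheta<\vartheta_-(y)\}.$$
The first term is differentiable at $0$, with derivative $\gamma=\int_{\{\vartheta=1\}}f/|\nabla\vartheta|\,d\mathcal H^{n-1}$. The second term vanishes for $y\ge0$. For small $y<0$ it is at least
$$\mu\{\vartheta<|y|\}\ge c_0|y|^{k/2}\ge c_0|y|$$
with some $c_0>0$. Hence, for a small $\delta>0$, the function $P(y)-(\gamma+c_0/2)y$ attains its maximum over $[-2\delta,2\delta]$ at $0$.

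Take $U=[-\delta,\delta]$ and $\ell=(\gamma+c_0/2)v$. The objective of $(\mathcal P^b)$ is
$$(\gamma+c_0/2)\int_0^1u\,dt+P\Big(b-\int_0^1u\,dt\Big).$$
So $\bar u\equiv b$ is optimal for every $|b|<\delta$. Its success set $\{\vartheta\le1\}$ is compact, and
$$H(t,v)=\big(\lambda_0(\gamma+c_0/2)-m(\Gamma)\big)(v-b).$$
Conditions (12a) and (12c) force $\lambda_0>0$ and $m(\Gamma)=\lambda_0(\gamma+c_0/2)$. By (17), the regular part has mass $\lambda_0\gamma$.

The defect therefore has mass $\lambda_0c_0/2>0$. It is carried by $\{\vartheta=0\}$, where $\nabla^2G=-2\operatorname{diag}(I_k,0)$. Thus a principle with the surface integral alone fails for a whole interval of thresholds.

**Example 4.3** (*Tightness cannot be omitted*) Let $\xi$ be standard normal in $\mathbb R$. Consider $\dot x=u\in[-1,1]$ with $x(0)=0$, $T=1$, $\kappa=1$, $p_0=-\infty$, $\ell=v/2$ and
$$\Psi(x,z)=x-\mu((z,\infty)).$$
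With $y=\int_0^1u\,dt$, the objective is $y/2+1-y_+$. So $\bar u=0$ is optimal, the problem is calm, and (11) holds with $w=1$. But $\Gamma$ is empty, so $m=0$, and (12c) forces $\lambda_0=0$. No nontrivial multipliers exist.

## 5 Conclusion

For semilinear systems with $C^1$ data, linear growth in the state and a tight boundary layer, Pontryagin's principle holds without convexity and without differentiability of the probability function. Within this class, this answers the two questions raised at the end of [2]. For a continuous density, the multiplier keeps its classical form on the regular part of the boundary of the success set. The only correction is a measure on the critical part, and this correction cannot be dispensed with in general.

The second-order localization of the defect has been proved only for a single inequality in finite dimensions. We leave open its analogues for joint constraints and for infinite-dimensional noise.
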